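\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\IA}{\textnormal{IA-WCP}}
\newcommand{\IAp}{\textnormal{IA-WCP+}}

\title{A Direct Proof of Conformal Counterfactual Coverage\\
under Networked Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interference-adjusted weighted conformal prediction, introduced by Zecchin
and Simeone, covers counterfactual outcomes in finite samples even when
units are affected by their neighbors' treatments. Its validity was proved
by constructing an interventional sample, showing that this sample is
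weighted exchangeable, invoking the validity of weighted conformal
prediction, and coupling the sample with the data. We give a self-contained
half-page proof that needs none of these steps. It rests on two facts: the
corrected $p$-value of a unit is independent of that unit's treatment given
the covariates, and the treated units with $p$-value at most $\alpha$ carry
at most a fraction $\alpha$ of the treated weight. The proof also gives a
stronger theorem. Transductive coverage holds conditionally on all
covariates and on an arbitrary network, without i.i.d.\ sampling or
permutation equivariance.
\end{abstract}

\section{Introduction}
\subsection{Motivation}

To learn the effect of a treatment on an untreated unit, one must predict
the outcome that this unit would have had under treatment. Weighted
conformal prediction (WCP) does so by ranking a candidate outcome against
the outcomes of the treated units
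\citep{tibshirani2019,lei2021}. On a network the ranking can be biased,
since leaving the target untreated changes the outcomes against which it is
ranked.

\citet{zecchin2026} proposed interference-adjusted WCP (IA-WCP) to deal with
this bias. Their main result, Theorem~1 of that paper, states that IA-WCP
misses the treated potential outcome of a random control unit with
probability at most $\alpha$. Their proof has four stages. It introduces a
second sample, generated by forcing the target to be treated. It factors the
density of that sample and checks permutation invariance, which gives
weighted exchangeability. It applies the validity theorem of
\citet{tibshirani2019} to the resulting unobservable $p$-value. Finally, it
couples the two samples to compare that $p$-value with the observable one.

We show that the observable $p$-value can be analyzed directly. Adding the
correction to the WCP $p$-value cancels every score that the target's
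treatment can influence, so the sum is independent of that treatment.
Inverse-propensity weighting then turns the expected number of miscovered
control units into a weighted count of treated units in the same sample.
This count is bounded for every realization of the data.

\subsection{Related Work}

The model, the methods and their marginal guarantees are due to
\citet{zecchin2026}, whose proof is the only earlier one that we know of.
They also observe, in building their coupling, that the target's treatment
does not change the law of the unaffected scores. Our tools are classical.
The reweighting identity is that of \citet{horvitz1952}. The counting
inequality is a variant of a lemma of \citet{harrison2012}, which also
underlies the analysis of \citet{barber2023}; we include its proof.

Conformal prediction for a fixed population was studied by
\citet{wieczorek2023}, and \citet{geounicp2026} derives the odds weights
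used below from a Poisson sampling design. These arguments concern outcomes
that do not depend on which units are sampled. Under interference, the idea
of using only outcomes that a reassignment cannot affect appears in
randomization tests with focal units \citep{athey2018}. The closest analogue
of our independence step is in \citet{yu2026}, who exclude neighborhoods
from a training set to make fitted predictions independent of
Horvitz--Thompson weights when estimating average effects.

\subsection{Contributions}

\begin{itemize}
\item We prove the main theorem of \citet{zecchin2026} without an
interventional sample, exchangeability, a coupling, or any earlier conformal
validity result. The whole proof is in Section~\ref{sec:ia}.

\item The same proof gives coverage conditionally on the covariates. It
removes the assumptions of i.i.d.\ covariates, permutation-equivariant
neighborhoods and uniform overlap.

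\item Short extensions recover the other three coverage theorems of that
paper, which concern the sharper method IA-WCP+ and the inductive setting.
These are in the appendices and are not used in the main proof.
\end{itemize}

\section{Setting}
\label{sec:setting}

We use the model of \citet{zecchin2026} and keep the numbering of its
assumptions. Unit $i\in\{1,\dots,N\}$ has covariates $X_i\in\mathcal X$, a
treatment $T_i\in\{0,1\}$, an observable exposure $E_i\in\mathcal E$, and
potential outcomes $Y_i(0),Y_i(1)\in\mathcal Y$. Its neighborhood is a set
$\mathcal N_i=\mathcal N_i(X_{1:N})\subseteq\{1,\dots,N\}\setminus\{i\}$,
and the neighborhood relation need not be symmetric. Let $\mathcal L_i$ be
the multiset of pairs $(X_j,T_j)$ with $j\in\mathcal N_i$. Write
$T_{-i}=(T_j)_{j\ne i}$ and $\mathcal I_1=\{j:T_j=1\}$. All maps are
measurable.

\begin{assumption}[Treatment assignment]
\label{as:treat}
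Given $X_{1:N}$, the treatments are independent, with
$T_i\sim\mathrm{Bernoulli}(\pi(X_i))$ for a function
$\pi:\mathcal X\to(0,1)$.
\end{assumption}

\begin{assumption}[Symmetry]
\label{as:sym}
The covariates are i.i.d.\ with law $P_X$, and
$\mathcal N_i(X_{\sigma(1)},\dots,X_{\sigma(N)})
=\sigma^{-1}(\mathcal N_{\sigma(i)}(X_{1:N}))$
for every permutation $\sigma$ and unit $i$.
\end{assumption}

\begin{assumption}[Exposures]
\label{as:exp}
Given $(X_{1:N},T_{1:N})$, the exposures are independent, with
$E_i\sim P_{E\mid X,\mathcal L}(\cdot\mid X_i,\mathcal L_i)$.
\end{assumption}

\begin{assumption}[Outcomes]
\label{as:out}
Given $(X_{1:N},T_{1:N},E_{1:N})$, the pairs $(Y_i(0),Y_i(1))$ are
independent across units, with
$Y_i(t)\sim P_{Y(t)\mid X,E}(\cdot\mid X_i,E_i)$.
\end{assumption}

\begin{assumption}[Consistency]
\label{as:cons}
The observed outcome of unit $i$ is $Y_i(T_i)$.
\end{assumption}

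The original model also bounds $\pi$ away from $0$ and $1$, which we never
need. Assumption~\ref{as:sym} is used only in the appendices, and
Assumption~\ref{as:cons} serves only to make the prediction sets computable.
By Assumptions~\ref{as:exp} and~\ref{as:out}, the law of
$(E_j,Y_j(1))_{j=1}^N$ given $(X_{1:N},T_{1:N})$ is
\begin{align}
\label{eq:product}
\prod_{j=1}^N P_{E\mid X,\mathcal L}(de_j\mid X_j,\mathcal L_j)\,
P_{Y(1)\mid X,E}(dy_j\mid X_j,e_j).
\end{align}
The treatment $T_i$ enters the $j$th factor only if $i\in\mathcal N_j$.

\subsection{Problem Formulation}

Fix $\alpha\in(0,1)$. In the transductive setting, a target $I$ is drawn
uniformly from $\{1,\dots,N\}$, independently of all other variables. One of
its potential outcomes is observed, so covering the individual treatment
effect $Y_I(1)-Y_I(0)$ amounts to covering the other one. On the event
$T_I=0$, we therefore want a set that contains $Y_I(1)$ with probability at
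least $1-\alpha$. The inductive setting, where the target is a new unit, is
treated in Appendix~\ref{app:ind}.

\section{Transductive Interference-Adjusted Weighted Conformal Prediction}

We recall the WCP $p$-value and its correction, and then state and prove the
coverage theorem.

\subsection{Weighted Conformal Prediction}

Fix a score $S:\mathcal X\times\mathcal E\times\mathcal Y\to\mathbb R$. For
every unit $j$, define
\begin{align}
V_j(y)=S(X_j,E_j,y),\qquad V_j=V_j(Y_j(1)),\qquad
W_j=\frac{1-\pi(X_j)}{\pi(X_j)}.
\end{align}
The score $V_j$ is defined for all units and is observed for the treated
ones. For a control unit $i$ and a candidate outcome $y$, the WCP $p$-value
is
\begin{align}
\label{eq:p}
p^{\mathrm{obs}}_{i,y}
=\frac{W_i+\sum_{j\in\mathcal I_1}W_j\ind\{V_j\ge V_i(y)\}}
{W_i+\sum_{j\in\mathcal I_1}W_j}.
\end{align}

\subsection{Transductive IA-WCP}
\label{sec:ia}

Let $\mathcal H_i=\{j\in\mathcal I_1:i\in\mathcal N_j\}$ be the set of
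treated units that $i$ can affect. The correction of \citet{zecchin2026} is
\begin{align}
\label{eq:rho}
\rho_{i,y}
=\frac{\sum_{j\in\mathcal H_i}W_j\ind\{V_j<V_i(y)\}}
{W_i+\sum_{j\in\mathcal I_1}W_j},
\end{align}
and their prediction set is
\begin{align}
\label{eq:set}
\Gamma_i^{\IA}
=\bigl\{y:p^{\mathrm{obs}}_{i,y}>\max\{\alpha-\rho_{i,y},0\}\bigr\}
=\bigl\{y:p^{\mathrm{obs}}_{i,y}+\rho_{i,y}>\alpha\bigr\}.
\end{align}
The two forms agree because $p^{\mathrm{obs}}_{i,y}>0$.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:treat} and~\ref{as:exp}--\ref{as:cons}, almost
surely,
\begin{align}
\label{eq:main}
\Pr\bigl[Y_I(1)\notin\Gamma_I^{\IA}\bigm|X_{1:N},\,T_I=0\bigr]\le\alpha.
\end{align}
In particular, $\Pr[Y_I(1)\notin\Gamma_I^{\IA}\mid T_I=0]\le\alpha$, which
is Theorem~1 of \citet{zecchin2026}.
\end{theorem}

\begin{proof}
Condition on $X_{1:N}$ throughout, so that the weights and neighborhoods are
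constants. For every unit $i$, treated or not, define
\begin{align}
\label{eq:q}
q_i=\frac{W_i+\sum_{j\ne i}T_jW_j
\ind\{V_j\ge V_i\text{ or }i\in\mathcal N_j\}}
{W_i+\sum_{j\ne i}T_jW_j},
\qquad M_i=\ind\{q_i\le\alpha\}.
\end{align}
If $T_i=0$, then $q_i$ is the sum of \eqref{eq:p} and \eqref{eq:rho} at
$y=Y_i(1)$, so $M_i=\ind\{Y_i(1)\notin\Gamma_i^{\IA}\}$.

\emph{Independence.} The variable $M_i$ is a function of $T_{-i}$ and of the
scores $V_j$ with $i\notin\mathcal N_j$, which include $V_i$. By
Assumption~\ref{as:treat}, $T_{-i}$ is independent of $T_i$. By
\eqref{eq:product}, the joint law of these scores given $T_{1:N}$ does not
involve $T_i$. Hence $M_i$ is independent of $T_i$.

\emph{Counting.} For every realization,
\begin{align}
\label{eq:count}
\sum_iT_iW_iM_i\le\alpha\sum_iT_iW_i.
\end{align}
This is trivial if no treated unit has $M_i=1$. Otherwise, let $k$ have the
smallest score among the treated units with $M_i=1$. Each of these units
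contributes its weight to the numerator of $q_k$, and the denominator of
$q_k$ is $\sum_iT_iW_i$ because $T_k=1$. Thus \eqref{eq:count} follows from
$q_k\le\alpha$.

Since $\E[T_iW_i]=1-\pi(X_i)=\E[1-T_i]$, these two facts give
\begin{align}
\label{eq:chain}
\E\sum_i(1-T_i)M_i
=\E\sum_iT_iW_iM_i
\le\alpha\,\E\sum_iT_iW_i
=\alpha\,\E\sum_i(1-T_i).
\end{align}
The left side is $N\Pr[Y_I(1)\notin\Gamma_I^{\IA},\,T_I=0]$ and the right
side is $\alpha N\Pr[T_I=0]$, which proves \eqref{eq:main}. Averaging over
the law of $X_{1:N}$ given $T_I=0$ yields the marginal bound.
\end{proof}

Exchanging the labels $0$ and $1$ gives the same bound for $Y_I(0)$ on the
event $T_I=1$, with control units for calibration and weights $1/W_j$.
Together, the two bounds cover the treatment effect of unit $I$ with
probability at least $1-\alpha$.

The proof shows what the correction is for. The counting inequality holds
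for the uncorrected $p$-value as well, and only the independence step can
fail under interference. The correction restores independence by counting
every affected unit as an exceedance, whatever its score.

The bound \eqref{eq:main} is an average over the target $I$, and does not
assert coverage for each fixed unit. It remains valid given the number of
treated units, and hence also when $I$ is drawn uniformly from the realized
controls (Appendix~\ref{app:cond}).

Assumptions~\ref{as:exp} and~\ref{as:out} entered only through the
independence step. That step also holds if, given $X_{1:N}$, the scores have
the form $V_j=v_j((T_\ell)_{\ell\in\mathcal N_j},\xi)$ for arbitrary
functions $v_j$ and a random element $\xi$ independent of $T_{1:N}$, because
$M_i$ is then a function of $(T_{-i},\xi)$. The theorem therefore extends to
fixed potential outcomes and to noise with arbitrary dependence across
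units.

\subsection{Transductive IA-WCP+}

Suppose that treating a control unit $i$ raises the score of each
$j\in\mathcal H_i$ by at most a margin $\Delta_j^i\ge0$. The method IA-WCP+
of \citet{zecchin2026} replaces $\rho_{i,y}$ in \eqref{eq:set} with
\begin{align}
\label{eq:rhoplus}
\rho^+_{i,y}
=\frac{\sum_{j\in\mathcal H_i}W_j
\ind\{V_i(y)-\Delta_j^i\le V_j<V_i(y)\}}
{W_i+\sum_{j\in\mathcal I_1}W_j},
\end{align}
and we call the resulting set $\Gamma_i^{\IAp}$. The affected scores no
longer cancel, but the first equality in \eqref{eq:chain} can be replaced by
an inequality in the required direction. Appendix~\ref{app:plus} gives the
precise condition and the proof.

\section{Conclusion}

The validity of transductive IA-WCP follows from one independence property
and one deterministic inequality, both applied to the original sample.
Summing over the possible targets takes the place of exchangeability, so the
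guarantee holds on any fixed network. The argument still requires known
propensities, conditionally independent treatments, and neighborhoods that
contain every source of interference.

\appendix

\section{Coverage Conditional on the Assignment}
\label{app:cond}

The original proof yields, along the way, coverage conditional on the target
and the treatment vector, averaged over the covariates. Our argument
recovers this as well.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main}, for $0\le m\le N-1$, almost
surely,
\begin{align}
\label{eq:size}
\Pr\bigl[Y_I(1)\notin\Gamma_I^{\IA}\bigm|
X_{1:N},\,T_I=0,\,|\mathcal I_1|=m\bigr]\le\alpha.
\end{align}
If Assumption~\ref{as:sym} also holds, then
$\Pr[Y_i(1)\notin\Gamma_i^{\IA}\mid T_{1:N}=t]\le\alpha$ for every unit $i$
and every $t\in\{0,1\}^N$ with $t_i=0$.
\end{proposition}

\begin{proof}
Condition on $X_{1:N}$ and put $B_i=\ind\{\sum_{j\ne i}T_j=m\}$. This is a
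function of $T_{-i}$, so the independence step applies to both $B_i$ and
$B_iM_i$. Every treated unit has $B_i=\ind\{|\mathcal I_1|=m+1\}$.
Multiplying \eqref{eq:count} by this indicator and taking expectations gives
\begin{align*}
\E\sum_i(1-T_i)B_iM_i=\E\sum_iT_iW_iB_iM_i
\le\alpha\,\E\sum_iT_iW_iB_i=\alpha\,\E\sum_i(1-T_i)B_i.
\end{align*}
Every control unit has $B_i=\ind\{|\mathcal I_1|=m\}$, so this is
\eqref{eq:size}.

Now remove the conditioning on $X_{1:N}$. Under Assumption~\ref{as:sym},
relabeling the units preserves the law of $(X_j,T_j,E_j,Y_j(1))_{j=1}^N$ and
permutes the $M_j$ accordingly. Any two pairs $(i,t)$ with $t_i=0$ and
$\sum_jt_j=m$ differ by a relabeling. Hence $\Pr[M_i=1\mid T_{1:N}=t]$ is
the same for all of them, and by \eqref{eq:size} the common value is at most
$\alpha$.
\end{proof}

\section{Proof of Transductive IA-WCP+ Validity}
\label{app:plus}

We first state the stability condition of \citet{zecchin2026}. The law of
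their interventional score is the conditional law of $V_j$ with $T_i=1$, so
the condition reads as follows.

\begin{assumption}[Score stability]
\label{as:stab}
For each control unit $i$ and each $j\in\mathcal H_i$, the margin
$\Delta_j^i\ge0$ is a function of $(X_{1:N},T_{1:N},i,E_j,Y_j(1))$, and for
all $s\in\mathbb R$,
\begin{align*}
\Pr[V_j>s\mid X_{1:N},T_{-i},T_i=1]
\le\Pr[V_j+\Delta_j^i>s\mid X_{1:N},T_{-i},T_i=0].
\end{align*}
\end{assumption}

Set $\Delta_j^i=0$ for $j\notin\mathcal H_i$. For a vector $v$ of scores,
define
\begin{align*}
F_i(v)=\ind\left\{
\frac{W_i+\sum_{j\ne i}T_jW_j\ind\{v_j\ge v_i\}}
{W_i+\sum_{j\ne i}T_jW_j}\le\alpha\right\},
\qquad R_i=F_i(V_1,\dots,V_N).
\end{align*}
The function $F_i$ does not involve $T_i$, and it uses only the coordinates
in $J_i=\{i\}\cup\{j\ne i:T_j=1\}$. The proof of \eqref{eq:count} applies
unchanged, for any positive weights, and gives
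\begin{align}
\label{eq:countR}
\sum_iT_iW_iR_i\le\alpha\sum_iT_iW_i.
\end{align}
The next lemma takes the place of the independence step. It holds for any
positive weights determined by $X_{1:N}$.

\begin{lemma}
\label{lem:mono}
Fix $i$, $X_{1:N}$ and $T_{-i}$, and let $\mu_j$ be the law of $V_j$ given
these values and $T_i=1$. Let $U=(U_j)_{j\in J_i}$ have independent
coordinates in $(-\infty,\infty]$. Suppose that $U_i\sim\mu_i$, and that
$\Pr[U_j>s]\ge\mu_j((s,\infty))$ for all $s\in\mathbb R$ and
$j\in J_i\setminus\{i\}$. Then
\begin{align*}
\E F_i(U)\le\E[R_i\mid X_{1:N},T_{-i},T_i=1].
\end{align*}
\end{lemma}

\begin{proof}
As a function of a single coordinate $v_j$ with $j\ne i$, $F_i$ is either
constant or equal to $\ind\{v_j<v_i\}$. Taking complements and left limits
in the hypothesis gives $\Pr[U_j<s]\le\mu_j((-\infty,s))$. By Fubini's
theorem, replacing the law of $U_j$ with $\mu_j$ therefore cannot decrease
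the mean of $F_i$. Once every such coordinate has been replaced, the joint
law is $\prod_{j\in J_i}\mu_j$. By \eqref{eq:product}, this is the
conditional law of $(V_j)_{j\in J_i}$.
\end{proof}

This yields a covariate-conditional form of Theorem~2 of
\citet{zecchin2026}.

\begin{theorem}
Under Assumptions~\ref{as:treat} and~\ref{as:exp}--\ref{as:stab}, almost
surely,
\begin{align*}
\Pr\bigl[Y_I(1)\notin\Gamma_I^{\IAp}\bigm|X_{1:N},\,T_I=0\bigr]\le\alpha.
\end{align*}
\end{theorem}

\begin{proof}
Condition on $X_{1:N}$. Adding \eqref{eq:p} and \eqref{eq:rhoplus} shows
that a control unit $i$ is miscovered exactly when $F_i(U)=1$, where
$U_j=V_j+\Delta_j^i$. Given $T_{-i}$ and $T_i=0$, the $U_j$ are independent
by \eqref{eq:product}. Those with $j\in J_i\setminus\mathcal H_i$, including
$U_i$, have law $\mu_j$, and the others dominate $\mu_j$ by
Assumption~\ref{as:stab}. Apply Lemma~\ref{lem:mono} and average over
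$T_{-i}$, which is independent of $T_i$, to obtain
\begin{align*}
\Pr[Y_i(1)\notin\Gamma_i^{\IAp},\,T_i=0]
\le(1-\pi(X_i))\,\E[R_i\mid T_i=1]=\E[T_iW_iR_i].
\end{align*}
By \eqref{eq:countR}, the sum over $i$ is at most
$\alpha\,\E\sum_iT_iW_i=\alpha N\Pr[T_I=0]$. Dividing by $N\Pr[T_I=0]$
finishes the proof.
\end{proof}

\section{Proofs of Inductive IA-WCP and IA-WCP+ Validity}
\label{app:ind}

Here the data follow the model of Section~\ref{sec:setting} on $N-1$ units,
with neighborhoods $\mathcal N_j(X_{1:N-1})$. We write $V_j^{\mathrm{obs}}$
for the scores of the treated units $j\in\mathcal I_1$. A new unit has
covariates $X_N\sim P_X$, independent of the data. Given $X_N$ and the data,
its exposure and outcome are drawn from the $N$th factor of
\eqref{eq:product}, with neighborhood $\mathcal N_N(X_{1:N})$.

The sets $\Gamma_N^{\IA}$ and $\Gamma_N^{\IAp}$ are defined by
\eqref{eq:p}--\eqref{eq:set} and \eqref{eq:rhoplus} with $i=N$, calibration
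scores $V_j^{\mathrm{obs}}$, and
\begin{align*}
W_j=\frac1{\pi(X_j)},\qquad
\mathcal H_N=\{j\in\mathcal I_1:
\mathcal N_j(X_{1:N-1})\ne\mathcal N_j(X_{1:N})\}.
\end{align*}

\begin{assumption}[Inductive score stability]
\label{as:stabind}
For each $j\in\mathcal H_N$, the margin $\Delta_j^N\ge0$ is a function of
$(X_{1:N},T_{1:N-1},E_j,Y_j(1))$. Given $(X_{1:N},T_{1:N-1})$, the variable
$V_j^{\mathrm{obs}}+\Delta_j^N$ stochastically dominates the score of unit
$j$ in the $N$-unit model with $T_N=1$.
\end{assumption}

The following statement comprises Theorems~3 and~4 of \citet{zecchin2026}.

\begin{theorem}
Under Assumptions~\ref{as:treat}--\ref{as:cons}, we have
$\Pr[Y_N(1)\notin\Gamma_N^{\IA}]\le\alpha$. If Assumption~\ref{as:stabind}
also holds, then $\Pr[Y_N(1)\notin\Gamma_N^{\IAp}]\le\alpha$.
\end{theorem}

\begin{proof}
IA-WCP is IA-WCP+ with $\Delta_j^N=\infty$ on $\mathcal H_N$, and for these
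margins Assumption~\ref{as:stabind} is automatic. It suffices to treat
IA-WCP+, allowing infinite margins.

Set $\Delta_j^N=0$ outside $\mathcal H_N$. The miscoverage indicator is
$F_N(U)$, where $U_N=S(X_N,E_N,Y_N(1))$ and
$U_j=V_j^{\mathrm{obs}}+\Delta_j^N$ for $j\in\mathcal I_1$. Given
$(X_{1:N},T_{1:N-1})$, these variables are independent. Those with
$j\notin\mathcal H_N$, including $U_N$, have the laws $\mu_j$ of
Lemma~\ref{lem:mono}, and the others dominate $\mu_j$. The vector
$(X_{1:N},T_{1:N-1})$ has the same law here as in the $N$-unit model. Taking
the expectations below in that model, Lemma~\ref{lem:mono} gives
\begin{align*}
\Pr[Y_N(1)\notin\Gamma_N^{\IAp}]
&\le\E\bigl[\E[R_N\mid X_{1:N},T_{1:N-1},T_N=1]\bigr]
=\E[T_NW_NR_N]\\
&=\frac1N\,\E\sum_iT_iW_iR_i
\le\frac{\alpha}{N}\,\E\sum_iT_iW_i=\alpha.
\end{align*}
The second line uses invariance under relabeling
(Assumption~\ref{as:sym}), then \eqref{eq:countR}, and finally
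$\E[T_iW_i]=1$.
\end{proof}

\end{document}
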